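# The Cache Overhead Threshold of Rateless-Coded Multiview Video Streaming in Small Cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint caching and scheduling of interactive multiview video is NP-hard. Embedded sets of views and rateless codes have been proposed as a way to turn it into a linear program. We determine how much additional cache capacity any polynomial-time design needs. Each view is encoded separately with an ideal rateless code and is useful only when fully decoded, and segments may be cut into shorter pieces. For $V$ optional views, the threshold is the value $\tau_V=\log_2V+O(1)$ of the high–low guessing game on $V$ numbers. With caches enlarged by $(1+\varepsilon)\tau_V$ and rates by $2(1+\varepsilon)$, a linear program and a mixture of binary search trees give at most $1+1/\varepsilon$ times the optimal distortion. For any cache factor below $\tau_V$, no constant-factor approximation is possible unless P = NP, even with unlimited rates. This hardness holds in the exponential distortion model when its parameters and the users' individual view popularities are part of the input. With one common popularity, it holds for all factors up to $\tau_V-2$. More generally, we find the exact threshold for every fixed family of sets of interchangeable contents.

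## I. Introduction

Interactive multiview video streaming (IMVS) lets a viewer move through a scene recorded by an array of cameras. It needs several video streams at once, which makes caching at small cell base stations attractive. Unlike the files of a video library, neighbouring views can stand in for one another, since a missing viewpoint is synthesized from the closest views received.

Bourtsoulatze and Gündüz [1] posed the joint choice of cached and delivered views as a distortion minimization problem and proved it NP-hard. They then applied greedy algorithms to the distortion *reduction*. A constant-factor guarantee for the reduction gives no such guarantee for the distortion itself. Their concluding section proposes another route: arrange the views in embedded sets, spread rateless-coded symbols over the base stations, and solve a linear program.

Coded placement is indeed a convex problem when each collected symbol earns its share of the benefit [2], [3]. All-or-nothing recovery has been studied for a single object [4]. Layered sets of views have been optimized for users with known bandwidths [5], and interchangeable contents appear in caching as soft cache hits [6]. Priority encoding [7] and multilevel diversity coding [8] give the storage cost of nested messages that are fixed in advance. In IMVS, the designer must also decide *which* view each user decodes, and all base stations serving that user must contribute to that same view. To our knowledge, the cost of this coordination has not been determined before.

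We determine this cost in terms of cache capacity, for separately coded views and segments that may be cut into pieces. To every family $\mathcal I$ of sets of interchangeable contents we attach a constant $\tau(\mathcal I)$.

- Below the cache factor $\tau(\mathcal I)$, approximating the distortion within any constant is NP-hard, even with unlimited rates (Theorem 1).
- Above it, and with rates enlarged by a constant, a linear map applied to the solution of a linear program gives a constant-factor approximation (Theorem 2).

For a line of cameras, the threshold is the value of the high–low guessing game [9], and optimal maps come from binary search trees. A tree-structured form of the proposal in [1] therefore has the best possible cache overhead. We also match the optimal distortion exactly with cache factor $\log_2V+O(\log\log V)$ and rate factor $O(\log\log V)$.

## II. System Model

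We use the network of [1]. A set $\mathcal N$ of base stations (BSs) serves $U$ users, and user $u$ is covered by $\mathcal N_u\subseteq\mathcal N$. BS $n$ has cache capacity $C_n$ and can transmit $R_n$ views per time slot. A macro BS with unlimited cache may be included.

The anchor views are $0,1,\dots,V+1$. Views $0$ and $V+1$ are always delivered, and the views in $\mathcal V=\{1,\dots,V\}$ are optional. Each view has $T$ segments, and segment $t$ has size $b^t$. For a nonnegative row vector $z$ indexed by $\mathcal V$, write $z(I)=\sum_{v\in I}z_v$ and $|z|=z(\mathcal V)$.

A *policy* cuts each segment into finitely many consecutive pieces. For each piece it specifies vectors $x_n\ge0$ and $0\le y_{n,u}\le x_n$ for $n\in\mathcal N_u$. Their $v$-th entries are the amounts of coded symbols of view $v$ that BS $n$ stores and sends to $u$, relative to the size of the piece. The code is ideal, so user $u$ decodes
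$$S_u=\Big\{v:\sum_{n\in\mathcal N_u}(y_{n,u})_v\ge1\Big\}.$$
A policy is *plain* if it cuts no segment and all its entries are 0 or 1. These are the policies of [1].

Consider an anchor or virtual viewpoint $s$, and let $l\le s\le r$ be the closest delivered anchors. The distortion model of [1], [10] is
$$d_s(l,r)=\gamma\,e^{\alpha_s(r-l)}\big(e^{\beta_s\min\{s-l,\,r-s\}}-1\big),\tag{1}$$
with nonnegative parameters. Averaging over the viewpoint popularity of user $u$ in segment $t$ gives a set function $D_u^t(S)$.

We work with a larger class of functions. Let $\mathcal I$ be a nonempty family of nonempty subsets of $\mathcal V$. An *$\mathcal I$-distortion* has the form
$$D_u^t(S)=D_u^t(\mathcal V)+\sum_{I\in\mathcal I}\omega^t_{u,I}\,\mathbf 1\{S\cap I=\emptyset\},\tag{2}$$
with nonnegative coefficients. Thus any one member of $I$ avoids the penalty $\omega^t_{u,I}$. All numerical inputs are taken to be rational.

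**Lemma 1.** *Model (1) gives $\mathcal I$-distortions, where $\mathcal I$ is the family of intervals of $\mathcal V$.*

*Proof.* Up to the factor $\gamma$, expression (1) is a product of nonnegative nondecreasing functions of $s-l$, of $r-s$, and of their minimum. Each factor is a nonnegative combination of the constant 1 and indicators that the relevant distance exceeds some $\rho\ge0$. Such an indicator says that no delivered anchor lies in $[s-\rho,s]$, $[s,s+\rho]$ or $[s-\rho,s+\rho]$, respectively.

A product of these indicators says that no delivered anchor lies in the union, which is again an interval. It is therefore constant or equal to $\mathbf 1\{S\cap I=\emptyset\}$ for an interval $I\subseteq\mathcal V$. Averaging over $s$ preserves the form (2). ∎

The coefficients are easy to compute. With $g(a,b)=D_u^t(\mathcal V\setminus[a,b])$,
$$\omega^t_{u,[a,b]}=g(a,b)-g(a+1,b)-g(a,b-1)+g(a+1,b-1).$$

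## III. Coded Caching and Scheduling Problem

### A. Problem formulation

Let $\mathbb E_t$ denote the average over the pieces of segment $t$, weighted by duration. A policy is *$(\lambda,\rho)$-feasible* if, for every BS $n$,
$$\sum_t b^t\,\mathbb E_t|x_n|\le\lambda C_n,\qquad \mathbb E_t\sum_u|y_{n,u}|\le\rho R_n\quad\text{for all }t.\tag{3}$$
The value $\rho=\infty$ removes the rate constraints. The distortion of the policy is
$$D=\frac1{UT}\sum_{u,t}\mathbb E_t\,D_u^t(S_u).$$
Let $D^*$ be the infimum of $D$ over $(1,1)$-feasible policies. We ask for which $\lambda$ a distortion of $O(D^*)$ can be reached in polynomial time.

**Definition 1.** A nonnegative $V\times V$ matrix $A$, with rows $A_v$, is *admissible* for $\mathcal I$ if
$$\max_{w\in I}(mA)_w\ge m(I)\qquad\text{for all }I\in\mathcal I\text{ and all }m\ge0.\tag{4}$$
With $\mu$ ranging over probability vectors on $\mathcal V$, define
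$$\tau(\mathcal I)=\sup_\mu\ \inf_{A\text{ admissible}}\ \sum_v\mu_v|A_v|.$$

An admissible matrix turns one unit of symbols scattered over $I$ into one unit of a single view in $I$. Its row sums measure the storage that this costs. If all sets are singletons, the identity is admissible and $\tau=1$.

For intervals, consider binary search trees on $\mathcal V$, with the root at depth 1. Define
$$\operatorname{opt}(\mu)=\min_{\text{trees}}\sum_v\mu_v\operatorname{depth}(v),\qquad \tau_V=\max_\mu\operatorname{opt}(\mu).$$
This is the value of the following game [9]. One player hides a number in $\mathcal V$. The other pays one unit per guess and is told whether the guess is too high, too low or correct. For example, $\tau_2=3/2$ and $\tau_3=9/5$.

Let $\bar\tau_V$ be the value of $\operatorname{opt}$ at the uniform distribution, and let $h=\lceil\log_2(V+1)\rceil$. A tree filled level by level is optimal for the uniform distribution and has height $h$. Hence
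$$h-2<h-\frac{2^h-h-1}{V}=\bar\tau_V\le\tau_V\le h.\tag{5}$$

**Lemma 2.** *Let $\mathcal I$ be the family of intervals.*

*(i) For a search tree, let $A_{vw}=1$ if $v$ lies in the subtree rooted at $w$, and $A_{vw}=0$ otherwise. This ancestor matrix is admissible, and $|A_v|=\operatorname{depth}(v)$.*

*(ii) If $z\ge0$ and $\max_{w\in I}z_w\ge\mu(I)$ for every interval $I$, then $|z|\ge\operatorname{opt}(\mu)$.*

*Consequently, $\tau(\mathcal I)=\tau_V$.*

*Proof.* The lowest common ancestor of two views lies between them. An interval $I$ therefore has a unique shallowest member $\operatorname{top}(I)$, whose subtree contains $I$. This view satisfies (4), which proves (i).

For (ii), take a maximizer of $z$ as the root and recurse on the intervals to its left and right. Each $z_w$ is then at least the $\mu$-mass of the subtree of $w$. These masses sum to $\sum_v\mu_v\operatorname{depth}(v)$.

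Finally, apply (ii) to $z=\mu A$ for admissible $A$. Together with (i), this shows that the infimum in Definition 1 equals $\operatorname{opt}(\mu)$. ∎

### B. Complexity

**Theorem 1.** *Fix $V$ and constants $\lambda>0$ and $\Gamma\ge1$. In each of the following cases, it is NP-hard to find a $(\lambda,\infty)$-feasible policy with $D\le\Gamma D^*$.*

*(a) The distortions are $\mathcal I$-distortions for a fixed family $\mathcal I$, and $\lambda<\tau(\mathcal I)$.*

*(b) The distortions follow (1), popularities may depend on the user, and $\lambda<\tau_V$.*

*(c) The distortions follow (1), every user has the uniform popularity, and $\lambda<\bar\tau_V$.*

*In (b) and (c), the parameters of (1) are suitable constants depending on $V$, $\lambda$ and $\Gamma$.*

All three parts come from one reduction.

**Definition 2.** A *demand* $\mathcal J$ is a family of nonempty subsets of $\mathcal V$. A set of views *satisfies* $\mathcal J$ if it meets every member of $\mathcal J$. A vector $m$ is *realizable* for $\mathcal J$ if some random set $H$ always satisfies $\mathcal J$ and has $\Pr[v\in H]=m_v$ for all $v$.

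**Proposition 1.** *Fix a collection $\mathfrak J$ of demands, a strictly positive probability vector $\mu$, and $0<\lambda<\lambda_1$. Suppose that for every nonnegative matrix $A$ with $\sum_v\mu_v|A_v|<\lambda_1$, there are $\mathcal J\in\mathfrak J$, a vector $m$ realizable for $\mathcal J$, and $I\in\mathcal J$ such that*
$$(mA)_w<1\qquad\text{for all }w\in I.\tag{6}$$
*Consider networks with unit-size segments, non-binding rates, and one demand from $\mathfrak J$ per user. For some constant $\zeta>0$, it is NP-hard to distinguish between the following cases.*

- *Yes: a plain $(1,1)$-feasible policy satisfies every user in every segment.*
- *No: every $(\lambda,\infty)$-feasible policy leaves at least $\zeta U$ users unsatisfied, on average over time.*

The proof is in Appendix B.

*Proof of Theorem 1.* (a) Choose $\mu$ for which the infimum $\lambda_1$ in Definition 1 exceeds $\lambda$. By mixing in a little of the uniform distribution, we may take $\mu$ strictly positive. Use the demands $\{I\}$ for $I\in\mathcal I$.

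A matrix of cost below $\lambda_1$ violates (4) for some $I$ and $m$. Restrict $m$ to $I$ and normalize it to sum 1. The result is realized by a random singleton and satisfies (6), so Proposition 1 applies. Give a user with demand $\{I\}$ the distortion $\mathbf 1\{S\cap I=\emptyset\}$. The two cases become $D^*=0$ and $D\ge\zeta$.

(b) Use the networks of (a) for intervals, with viewpoints at all multiples of $1/2$. Set $\gamma=1$, $\alpha_s=\ln2$ and $\beta_s=2\ln\Lambda$ for an integer $\Lambda\ge2$. A user with demand $\{I\}$ always watches the midpoint of $I$.

If the user is satisfied, the closest delivered anchor is within distance $(|I|-1)/2$, and the distortion is at most $2^{V+1}\Lambda^{|I|-1}$. Otherwise that distance is at least $(|I|+1)/2$, and the distortion is at least $\Lambda^{|I|}$.

Replace the user by $\Lambda^{V-|I|}$ copies, keeping the rates non-binding. The No bound persists for the copies, since we can apply it to one randomly chosen copy of each user. With $U$ the original number of users, the total distortion per slot is at most $U2^{V+1}\Lambda^{V-1}$ in the Yes case. It averages at least $\zeta U\Lambda^V$ in the No case. The ratio exceeds $\Gamma$ for large $\Lambda$.

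(c) Let $\mu$ be uniform and $\lambda_1=\bar\tau_V$. For $g=1,\dots,V$, let $\mathcal J_g$ consist of all intervals of length $g$. A random residue class modulo $g$ realizes $m=(V/g)\mu$ for $\mathcal J_g$.

If $A$ has cost below $\lambda_1$, Lemma 2(ii) gives an interval $I$, say of length $g$, on which $\mu A<g/V$. This is (6) for $\mathcal J_g$, so Proposition 1 applies.

Use the same $2V+3$ viewpoints, now with $\gamma=1$, $\alpha_s=\ln\Lambda$ and $\beta_s=2\ln2$. If $\mathcal J_g$ is satisfied, consecutive delivered anchors are at most $g$ apart, and the distortion is at most $2^{V+1}\Lambda^g$. Otherwise some gap is at least $g+1$, and the distortion is at least $\Lambda^{g+1}/(2V+3)$. Take $\Lambda^{V-g}$ copies of each such user and conclude as in (b). ∎

## IV. Expected Distortion Minimization

### A. Linear relaxation

Introduce vectors $0\le y^t_{n,u}\le x^t_n$ for each segment, and let $m^t_u=\sum_{n\in\mathcal N_u}y^t_{n,u}$. Consider
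$$
\begin{aligned}
D_{\rm LP}=\min\ &\frac1{UT}\sum_{u,t}\Big(D_u^t(\mathcal V)+\sum_{I\in\mathcal I}\omega^t_{u,I}\big(1-m^t_u(I)\big)_+\Big)\\
\text{s.t. }\ &\sum_t b^t|x_n^t|\le C_n,\qquad \sum_u|y^t_{n,u}|\le R_n .
\end{aligned}\tag{7}
$$
This is a linear program after adding one variable for each positive part.

A user that decodes a view in $I$ has collected at least one unit of symbols from $I$. Averaging a feasible policy over the pieces of each segment and using convexity therefore gives $D_{\rm LP}\le D^*$.

### B. Rounding algorithms

By the minimax theorem, $\tau(\mathcal I)$ is the infimum of $\max_v\mathbb E|A_v|$ over finite mixtures of admissible matrices. Algorithm 1 uses such a mixture.

> **Algorithm 1. Linear rounding**
>
> **Input:** an instance, $\varepsilon>0$, and a finite mixture of admissible matrices.
>
> 1. Solve (7).
> 2. Cut each segment into one piece per matrix, with durations given by the mixture.
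> 3. In the piece of segment $t$ with matrix $A$, BS $n$ stores $(1+\varepsilon)x^t_nA$ and sends $(1+\varepsilon)y^t_{n,u}A$ to user $u$.

**Theorem 2.** *Fix a rational $\varepsilon>0$. The following policies can be computed in deterministic polynomial time.*

*(a) For any fixed $\mathcal I$: a $(\lambda,\lambda)$-feasible policy with $\lambda=(1+\varepsilon)(\tau(\mathcal I)+\varepsilon)$ and $D\le(1+1/\varepsilon)D^*$.*

*(b) For intervals, with $V$ part of the input: a $\big((1+\varepsilon)\tau_V,\,2(1+\varepsilon)\big)$-feasible policy with $D\le(1+1/\varepsilon)D^*$ and at most $V$ pieces per segment. If segments may not be cut, the same holds with $h$ in place of $\tau_V$.*

*(c) For intervals, with $V$ part of the input: a $\big(\tau_V+\ln(h+1)+3,\ \ln(h+1)+6\big)$-feasible policy with $D\le D^*$.*

*Proof.* (a) Fix a mixture with $\mathbb E|A_v|\le\tau(\mathcal I)+\varepsilon$ for all $v$. It can be taken rational, because increasing the entries of a matrix preserves admissibility. In Algorithm 1, no BS sends more than it stores, since $A\ge0$. Both bounds in (3) follow from $\mathbb E|zA|=\sum_vz_v\mathbb E|A_v|$.

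As in the filtering method of [11], call $I$ *heavy* for $(u,t)$ if $m^t_u(I)\ge1/(1+\varepsilon)$. By (4), the user decodes a view from each heavy set in every piece. Every other set already contributes at least a fraction $\varepsilon/(1+\varepsilon)$ of its weight to (7). Hence $D\le(1+1/\varepsilon)D_{\rm LP}$.

(b) An optimal strategy for the guessing player is a mixture of at most $V$ search trees, in which every view has expected depth at most $\tau_V$. The ellipsoid method [12] finds it in polynomial time, with the dynamic program for optimal search trees [13] as the separation oracle. Use the corresponding ancestor matrices in Algorithm 1. If segments may not be cut, use a single tree of height $h$.

It remains to reduce the rates. Fix a user and a piece, and scan the heavy intervals in non-increasing order of the depth of $\operatorname{top}(I)$. Select $I$ if it contains no top of an interval selected earlier. For each selected $I$, BS $n$ sends
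$$(1+\varepsilon)\,y^t_{n,u}(I)$$
units of view $\operatorname{top}(I)$, and it sends nothing else. The selected tops are distinct. The symbols are available because $I$ lies in the subtree of its top. Each selected top is decoded, and every heavy interval contains one, so the distortion bound is unchanged.

We claim that each view $v$ lies in at most two selected intervals. Suppose that $I$ and later $I'$ are selected, that both contain $v$, and that their tops $w,w'$ are both at most $v$. Both tops lie on the path from the root to $v$, and $w$ is deeper. Thus $v$ and $w$ lie in the right subtree of $w'$, so $w'<w\le v$. This gives $w\in I'$, contradicting the selection of $I'$.

By symmetry, at most one selected interval containing $v$ has its top to the right of $v$. The claim follows, and BS $n$ sends the user at most $2(1+\varepsilon)|y^t_{n,u}|$.

(c) Apply (b) with $\varepsilon=1/h$, and let $c=\lceil(1+1/h)\ln(h+1)\rceil$. We add uncoded views to serve the intervals that are not heavy.

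In each piece, draw independent uniform variables $\xi_{n,v}\in[0,1]$. BS $n$ stores all of view $v$ if $\xi_{n,v}<c(x^t_n)_v$, and sends it to $u$ if $\xi_{n,v}<c(y^t_{n,u})_v$. In expectation, this adds at most $c$ to each capacity factor.

These deliveries miss $I$ with probability at most $e^{-c\,m^t_u(I)}$. The inequality $e^{-cs}\le1-s$ holds at $s=0$ and at $s=h/(h+1)$, and so between them by convexity. Heavy intervals are already served. The expected distortion is therefore at most $D_{\rm LP}$. The stated factors follow from $\tau_V\le h$ and $c<\ln(h+1)+2$.

We replace the randomness by further cutting, following the method of [14]. In a given piece, only $2|\mathcal N|+1$ expectations matter: the added cache and rate loads of each BS, and the total weight of the non-heavy intervals missed by the added deliveries. Their conditional expectations are computable in polynomial time. Each $\xi_{n,v}$ has at most $U+2$ relevant ranges.

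Expose the variables one at a time, maintaining a mixture of partial assignments with the original vector of expectations. After each exposure, pass to a basic feasible solution of these linear equations. It has polynomial bit length and at most $2|\mathcal N|+2$ nonzero weights. The final assignments and their weights define the required pieces. ∎

Theorems 1 and 2 show that, unless P = NP, the threshold is exactly $\tau(\mathcal I)$. In part (b), a user with access to enough cached symbols for a view also has enough for all its ancestors. The decodable sets are thus embedded along a search tree, though they need not form a single chain.

### C. Joint coding of the views

The gap between (7) and actual decoding persists even for codes that mix views. Let the views be independent, each of entropy 1. A *joint code* stores at each BS an arbitrary function of all views, with entropy at most the cache size.

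**Proposition 2.** *For every $\lambda<\tau_V$, there is an instance with one uncut segment, non-binding rates and one interval per user, such that $D_{\rm LP}=0$, but no joint code with caches $\lambda C_n$ lets every user recover a view in its interval without error.*

*Proof.* Let $\operatorname{opt}(\mu)=\tau_V$, and give each BS capacity $1/Q$ for a large integer $Q$. For each interval with $\mu(I)>0$, set $d_I=\lceil Q/\mu(I)\rceil$. Attach a user with distortion $\mathbf 1\{S\cap I=\emptyset\}$ to every set of $d_I$ BSs. The choice $x_n=y_{n,u}=\mu/Q$ gives $D_{\rm LP}=0$.

Suppose a code exists. For each $I$, colour the $d_I$-sets of BSs by a view in $I$ that they determine. If there are enough BSs, Ramsey's theorem gives a set of $\max_Id_I$ BSs on which each colouring has a constant value $w(I)$. For each view $w$ that occurs, let $d(w)=\min\{d_I:w(I)=w\}$.

We now use the converse argument of [7], [8]. Let $\Phi(d,W)$ be the average joint entropy of $d$ of these caches given the views in $W$, divided by $d$. By Han's inequality [15], $\Phi$ is non-increasing in $d$. For $w\notin W$, decodability gives
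$$\Phi(d(w),W)=1/d(w)+\Phi(d(w),W\cup\{w\}).$$
Taking the views in increasing order of $d(w)$ yields $\lambda/Q\ge\sum_w1/d(w)$.

Set $z_w=(Q+1)/d(w)$ for the views that occur, and $z_w=0$ otherwise. This vector meets the hypothesis of Lemma 2(ii). Hence $\lambda\ge\tau_VQ/(Q+1)$, which is false for large $Q$. ∎

## V. Conclusions and Future Work

Rateless coding makes multiview caching accessible to linear programming, at the price of a cache factor $\tau_V=\log_2V+O(1)$. With separately coded views, no polynomial-time method with a constant distortion guarantee has a smaller factor unless P = NP.

Three questions remain open. For a common popularity, we have located the threshold only between $\bar\tau_V$ and $\tau_V$. We do not know whether the rate factor 2, or the logarithmic terms in Theorem 2(c), are necessary. Finally, Proposition 2 compares joint codes only with the linear program, so it does not extend Theorem 1 to such codes.

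## Appendix A. A Coupling Lemma

A *$p$-biased* subset of a finite set $K$ contains each element independently with probability $p$. The proof below uses Marton's sequential coupling [16]. The bound does not depend on $|K|$.

**Lemma 3.** *Let $0<p,\varepsilon<1$, and let $\mathcal F\subseteq2^K$ have $p$-biased measure at least $\eta>0$. If $Y$ is $p'$-biased with $p'\le(1-\varepsilon)p$, then*
$$\mathbb E\min_{F\in\mathcal F}|Y\setminus F|\le\varepsilon^{-1}\ln(1/\eta).$$

*Proof.* By monotonicity, assume $p'=(1-\varepsilon)p$. Draw $F$ from the $p$-biased measure conditioned on $\mathcal F$, one coordinate at a time. Let $p_k$ be the conditional probability that $k\in F$, given the earlier coordinates. Let $\psi(s)$ be the relative entropy of Bernoulli$(s)$ with respect to Bernoulli$(p)$. The chain rule gives
$$\sum_k\mathbb E\,\psi(p_k)\le\ln(1/\eta).$$

The function $\psi$ is convex and nonnegative, and $\psi'(p')\le\ln(1-\varepsilon)\le-\varepsilon$. Hence $\psi(s)\ge\varepsilon(p'-s)_+$.

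Using independent uniform variables $\xi_k$, put $k$ in $F$ if $\xi_k<p_k$, and in $Y$ if $\xi_k<p'$. Then $\mathbb E|Y\setminus F|=\sum_k\mathbb E(p'-p_k)_+$, and the bound follows. ∎

## Appendix B. Proof of Proposition 1

A *label cover* instance is a bipartite graph with edge set $E$, left and right label sets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labelling $\sigma$ satisfies the edge $e=(i,j)$ if $\pi_e(\sigma(i))=\sigma(j)$. We use the following known result.

**Theorem 3** ([17], [18]). *For every $\delta>0$, there are fixed label sets for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most a fraction $\delta$ of them.*

The reduction adapts the hypergraph vertex cover construction of Dinur, Guruswami, Khot and Regev [19]. The biased long codes and the decoding of labels in Step 4 come from that work. Steps 1–3 deal with fractional storage and the choice among views.

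### A. Parameters

Choose $0<\varepsilon<1/3$ so small that
$$\frac{\lambda(1+\varepsilon)}{(1-\varepsilon)^2}+\varepsilon<(1-3\varepsilon)\lambda_1.\tag{8}$$
Set
$$M=\frac{\lambda_1}{\min_v\mu_v},\qquad p=\min\Big\{\frac12,\frac\varepsilon M\Big\},\qquad q=\min\Big\{\frac12,\frac{\varepsilon^2}{8\lambda V}\Big\},$$
$$\eta=\varepsilon\Big(\frac{MV}\varepsilon+2\Big)^{-V},\qquad 
\kappa=V\Big\lceil\frac1{(1-\varepsilon)p}\Big\rceil\frac{\ln(1/\eta)}\varepsilon,\qquad 
\delta=\frac{\varepsilon q^\kappa}{4\kappa^2}.$$
Take a label cover instance from Theorem 3 for this $\delta$. Let $K=\Sigma\times\{1,\dots,T\}$ and $K'=\Sigma'\times\{1,\dots,T\}$, where $T$ is fixed below. Write $\pi_e(a,t)=(\pi_e(a),t)$.

### B. The network

There are two kinds of BS.

- A *main* BS $(i,v,F)$ exists for each left vertex $i$, view $v$ and set $F\subseteq K$. Its capacity is $\max_a|\{t:(a,t)\in F\}|$.
- A *backup* BS $(j,G)$ exists for each right vertex $j$ and set $G\subseteq K'$. Its capacity is $V\max_{a'}|\{t:(a',t)\in G\}|$.

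We measure the sets $F$ by the $p$-biased measure and the sets $G$ by the $q$-biased measure. By the law of large numbers, we can fix a constant $T$ for which the expected capacities are at most $(1+\varepsilon)pT$ and $2qVT$, respectively.

Consider an edge $e=(i,j)$, a demand $\mathcal J\in\mathfrak J$, a set $\mathcal M$ of main BSs at $i$, and a backup BS $(j,G)$. Create a user with demand $\mathcal J$, covered by exactly these BSs, provided that for every $k\in K$,
$$\pi_e(k)\in G\quad\text{or}\quad\{v:\ k\in F\text{ for some }(i,v,F)\in\mathcal M\}\text{ satisfies }\mathcal J.\tag{9}$$
The number of users per edge is bounded by a constant, so the network has polynomial size. Set every rate to $VU$.

### C. The Yes case

Let $\sigma$ satisfy all edges. In segment $t$, BS $(i,v,F)$ stores view $v$ if $(\sigma(i),t)\in F$. BS $(j,G)$ stores all views if $(\sigma(j),t)\in G$. Each BS sends its contents to all its users.

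This plain policy respects the capacities. Condition (9) at $k=(\sigma(i),t)$ shows that every user is satisfied in every segment.

### D. The No case

Suppose that every labelling satisfies at most a fraction $\delta$ of the edges, and fix a $(\lambda,\infty)$-feasible policy.

*Step 1: light edges.* Choose a uniform segment, and then one of its pieces according to duration. By (3), $\mathbb E|x_n|\le\lambda C_n/T$. For the chosen piece, define
$$s_{i,v}=\frac1p\,\mathbb E_F|x_{(i,v,F)}|,\qquad s_i=\sum_v\mu_vs_{i,v},\qquad r_j=\mathbb E_G|x_{(j,G)}|.$$
Then $\mathbb Es_i\le\lambda(1+\varepsilon)$ and $\mathbb Er_j\le2\lambda qV\le\varepsilon^2/4$.

Call $i$ *light* if $s_i\le\lambda(1+\varepsilon)/(1-\varepsilon)$, and call $j$ *light* if $r_j\le\varepsilon/2$. An edge is light if both its ends are. By Markov's inequality, $i$ is light with probability at least $\varepsilon$, and $j$ fails to be light with probability at most $\varepsilon/2$. Each edge is thus light with probability at least $\varepsilon/2$. In Steps 2–4, the piece is fixed.

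*Step 2: many caches with almost equal contents.* Let $i$ be light. For each $v$, Markov's inequality shows that the sets $F$ with
$$|x_{(i,v,F)}|/p\le s_{i,v}/(1-\varepsilon)$$
have measure at least $\varepsilon$. By (8), the right-hand side is at most $M$.

Round the entries of these vectors $x_{(i,v,F)}/p$ up to multiples of $\varepsilon/V$. There are at most $(MV/\varepsilon+2)^V$ possible results. Hence there are a family $\mathcal F_v$ of measure at least $\eta$ and a vector $Z_v$ with
$$x_{(i,v,F)}\le pZ_v\ \text{ for all }F\in\mathcal F_v,\qquad |Z_v|\le\frac{s_{i,v}}{1-\varepsilon}+\varepsilon.$$

Let $Z$ be the matrix with rows $Z_v$. By (8), $\sum_v\mu_v|Z_v|<(1-3\varepsilon)\lambda_1$, and in particular $\sum_v|Z_v|\le M$. Apply the hypothesis of the proposition to $Z/(1-3\varepsilon)$. We obtain a demand $\mathcal J$, a realizable vector $m$ and a set $I\in\mathcal J$ with $(mZ)_w<1-3\varepsilon$ for all $w\in I$.

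Put $d_v=\lceil m_v/((1-\varepsilon)p)\rceil$. Suppose we take at most $d_v$ BSs $(i,v,F)$ with $F\in\mathcal F_v$, for each $v$. For every $w\in I$, the total amount of view $w$ that they hold is at most
$$\sum_vd_v\,pZ_{vw}\le\frac{(mZ)_w}{1-\varepsilon}+pM<(1-2\varepsilon)+\varepsilon=1-\varepsilon.\tag{10}$$

*Step 3: few exceptional coordinates.* For each $k\in K$, independently draw a set $H_k$ that realizes $m$ for $\mathcal J$. Assign each $v\in H_k$ a uniform index in $\{1,\dots,d_v\}$. Let $Y_{v,\ell}$ be the set of coordinates $k$ at which $v$ receives index $\ell$. This set is $(m_v/d_v)$-biased, and $m_v/d_v\le(1-\varepsilon)p$.

Choose $F_{v,\ell}\in\mathcal F_v$ to minimize $|Y_{v,\ell}\setminus F_{v,\ell}|$, and let
$$B_i=\bigcup_{v,\ell}\,(Y_{v,\ell}\setminus F_{v,\ell}).$$
Lemma 3 gives $\mathbb E|B_i|\le\kappa$. Fix an outcome with $|B_i|\le\kappa$, and let $\mathcal M_i$ consist of the BSs $(i,v,F_{v,\ell})$. The set $\mathcal M_i$ obeys (10). For $k\notin B_i$, the set of views in (9) contains $H_k$ and therefore satisfies $\mathcal J$.

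*Step 4: decoding labels.* For a light $j$, the family $\mathcal G_j=\{G:|x_{(j,G)}|\le\varepsilon\}$ has measure at least $1/2$. Call a light edge $e=(i,j)$ *broken* if $\pi_e(B_i)\subseteq G$ for some $G\in\mathcal G_j$.

For a broken edge, $\mathcal M_i$ and $(j,G)$ meet condition (9), so they define a user with demand $\mathcal J$. By (10), this user collects less than one unit of every view in $I$. Each broken edge thus has an unsatisfied user.

Now fix a light $j$, and consider the sets $\pi_e(B_i)$ of its unbroken light edges. They are nonempty and have size at most $\kappa$. Take a maximal pairwise disjoint subfamily, say with $f$ members. No set in $\mathcal G_j$ contains any of these members, so
$$\tfrac12\le(1-q^\kappa)^f,\qquad\text{and hence}\qquad f\le q^{-\kappa}.$$
The union $L_j$ of the subfamily has at most $\kappa q^{-\kappa}$ elements. By maximality, it meets $\pi_e(B_i)$ for every unbroken light edge at $j$.

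Label $i$ with the first component of a uniform element of $B_i$, and label $j$ with the first component of a uniform element of $L_j$. Where these sets are empty or undefined, use any label. Each unbroken light edge is satisfied with probability at least $q^\kappa/\kappa^2$. Such edges therefore form at most a fraction $\delta\kappa^2/q^\kappa=\varepsilon/4$ of $E$.

This bound holds in every piece. By Step 1, at least a fraction $\varepsilon/2-\varepsilon/4=\varepsilon/4$ of the edges is broken on average over time. Different edges have different users, and each edge has a bounded number of users. The time-averaged fraction of unsatisfied users is therefore at least a constant $\zeta>0$. ∎
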